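# Testing the Equivalence of B-Stationarity and Strong Stationarity for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima gave sufficient conditions for the tangent cones of a mathematical program with equilibrium constraints (MPEC) and of its relaxed program to have the same dual. They asked for a necessary and sufficient condition. We study how effective such a condition can be. Under their Abadie assumption, $O(n\sqrt{\log n}/\varepsilon)$ random linear programs distinguish, with probability at least $2/3$, equality of the duals from the case in which the relaxed program misses at least a fraction $\varepsilon$ of the B-stationary objective gradients. Here $n$ is the rank of the active gradients, the fraction may be measured by any log-concave density, and the number of degenerate pairs is arbitrary. Under the randomized strong exponential time hypothesis, no algorithm that is polynomial in the input length has a smaller exponent of $1/\varepsilon$. This holds even for the Gaussian density and for linear constraints that have one complementarity pair and satisfy the MPEC Mangasarian-Fromovitz condition. The exact question is coNP-complete for the same constraints. With many pairs, estimating the missed fraction is NP-hard.

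**Keywords.** Mathematical programs with equilibrium constraints, stationarity conditions, Guignard constraint qualification, isoperimetry, lower bounds.

**AMS Subject Classification.** 90C33, 90C60, 52A40

## 1 Introduction

Let $z^*$ be a feasible point of the MPEC

$$\begin{array}{ll}\text{minimize} & \theta(z)\\ \text{subject to} & g(z)\le 0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge 0,\end{array}\tag{1}$$

whose data are continuously differentiable on $\Re^N$. Let $\mathcal T$ be the Bouligand tangent cone of the feasible region at $z^*$. For a cone $\mathcal C$, write $\mathcal C^*\equiv\{v: v^Tdz\ge0\ \forall\, dz\in\mathcal C\}$.

The point $z^*$ is *B-stationary* if $\nabla\theta(z^*)\in\mathcal T^*$. The usual primal-dual form of this condition has one system of multipliers for each of exponentially many pieces of $\mathcal T$ [17, 19]. A single system suffices if

$$\mathcal T^*=\mathcal T_{\rm R}^*,\tag{2}$$

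where $\mathcal T_{\rm R}$ is the tangent cone of the relaxed program, in which the pairs with $G_j(z^*)=H_j(z^*)=0$ need only be nonnegative. Under the Abadie assumption stated in Section 2, the inclusion $\nabla\theta(z^*)\in\mathcal T_{\rm R}^*$ is *strong stationarity*. Thus (2) says that the two stationarity concepts agree for every objective.

Pang and Fukushima [18] showed that the more restrictive equality $\mathcal T=\mathcal T_{\rm R}$ can be decided with two linear programs per degenerate pair. For (2) they obtained two sufficient conditions, called (A2) and (A3) in their paper, and posed the problem of finding a necessary and sufficient one. Flegel and Kanzow [7] studied (2) as the Guignard constraint qualification of (1). Benko and Gfrerer [3] derived weaker sufficient conditions, and Hempel, Goulart and Lygeros [9] used (A2) in the optimal control of hybrid systems. Randomized branch methods have recently been proposed for the different task of computing B-stationary points [10].

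It is easy to characterize (2) by the extreme rays of $\mathcal T_{\rm R}$; see Proposition 1. The characterization is an instance of Balas's theory of facial disjunctions [2], and it is not effective. Indeed, Acuña et al. [1] proved that it is NP-complete to decide whether a cone $\{y\ge0:Ay=0\}$ has an extreme ray with two prescribed positive coordinates. The hardness of deciding (2) in general follows from this.

Our aim is to find out how much of (2) can be decided effectively. We measure its failure by the fraction of B-stationary gradients that are not strongly stationary. This fraction is conditioned on an event that may be exponentially rare and is hard to recognize, so direct sampling does not help. Nevertheless, we bound it by the probability that a certain random linear program over $\mathcal T_{\rm R}$ has a noncomplementary solution (Theorem 1).

The resulting test accepts every system that satisfies (2), and it detects a missed fraction $\varepsilon$ with a number of trials proportional to $1/\varepsilon$ (Theorem 2). We then construct examples with one complementarity pair on which, under the randomized strong exponential time hypothesis, no algorithm improves the exponent of $1/\varepsilon$ (Theorem 3). We know of no earlier quantitative result on (2) in either direction.

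Several tools are borrowed. Random rays have been used to find nonredundant inequalities [4] and to rank facets [8]. The passage from isoperimetry to escape probabilities comes from the analysis of random walks in convex bodies [5, 12, 15]. The pairs of opposite arcs in our examples are adapted from Khachiyan et al. [13].

## 2 The Extreme Ray Approach

As in [18], let

$$\begin{aligned}\alpha&\equiv\{j:G_j(z^*)=0<H_j(z^*)\},&\quad \beta&\equiv\{j:G_j(z^*)=0=H_j(z^*)\},\\ \gamma&\equiv\{j:G_j(z^*)>0=H_j(z^*)\},& \mathcal I&\equiv\{i:g_i(z^*)=0\}.\end{aligned}$$

The relaxed program replaces the orthogonality condition in (1) by $G_\alpha=0$ and $H_\gamma=0$. Each of the $2^{|\beta|}$ restricted programs also sets one of $G_j$, $H_j$ to zero for every $j\in\beta$. We keep the standing assumption of [18], which always holds for affine constraints.

**(A1)** The relaxed program and all restricted programs satisfy the Abadie constraint qualification at $z^*$.

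With all gradients evaluated at $z^*$, this gives

$$\begin{aligned}\mathcal T_{\rm R}=\{dz:\ &\nabla g_i^Tdz\le0\ (i\in\mathcal I),\quad \nabla h_i^Tdz=0\ (\text{all } i),\\ &\nabla G_j^Tdz=0\ (j\in\alpha),\quad \nabla H_j^Tdz=0\ (j\in\gamma),\\ &\nabla G_j^Tdz\ge0,\ \ \nabla H_j^Tdz\ge0\ (j\in\beta)\}\end{aligned}\tag{3}$$

and

$$\mathcal T=\{dz\in\mathcal T_{\rm R}:(\nabla G_j^Tdz)(\nabla H_j^Tdz)=0\ \ \forall j\in\beta\}.\tag{4}$$

A vector of $\mathcal T_{\rm R}$ is called *complementary* if it lies in $\mathcal T$.

Let $E$ be the span of the gradients in (3), and let $n\equiv\dim E$. The lineality space of $\mathcal T_{\rm R}$ is $E^\perp$. It is contained in $\mathcal T$, so both duals in (2) lie in $E$. The cone $\mathcal P\equiv\mathcal T_{\rm R}\cap E$ is pointed. Let $\mathcal R$ be the set of unit vectors that span its extreme rays. Then

$$\mathcal T_{\rm R}^*=\{v\in E: v^Tr\ge0\ \ \forall r\in\mathcal R\}.$$

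This cone has nonempty interior in $E$, and its facets are the sets

$$F_r\equiv\{v\in\mathcal T_{\rm R}^*:v^Tr=0\},\qquad r\in\mathcal R.$$

We assume that $n\ge2$ and $\mathcal R\ne\emptyset$. Otherwise there is at most one extreme ray, and Proposition 1 below decides (2) by inspection.

Let $\pi$ be a probability measure with a log-concave density on $E$ and with $\pi(\mathcal T_{\rm R}^*)>0$. For instance, $\pi$ may describe a Gaussian perturbation of a nominal objective gradient, or it may be uniform on a convex body. Define

$$\rho\equiv\frac{\pi(\mathcal T_{\rm R}^*)}{\pi(\mathcal T^*)}.$$

This is the probability that $z^*$ is strongly stationary, given that it is B-stationary. When $\pi$ is the standard Gaussian measure $\pi_0$, we write $\rho_0$, which is the ratio of the solid angles of the two duals. Both duals are closed convex sets with nonempty interior in $E$, so (2) holds if and only if $\rho_0=1$.

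We address three questions.

(I) Can $\rho=1$ be distinguished from $\rho\le1-\varepsilon$ without enumerating pieces or rays?

(II) How fast must the work grow as $\varepsilon$ tends to zero?

(III) Can $\rho$ itself be estimated?

**Example 1.** On $\Re^n$, let $G(z)=H(z)=z_1$, and impose $z_i\ge0$ for $i\ge2$. At $z^*=0$ we have

$$\mathcal T_{\rm R}^*=\Re^n_+,\qquad \mathcal T^*=\Re\times\Re^{n-1}_+.$$

Only one of the $n$ extreme rays is noncomplementary, yet $\rho_0=1/2$. Hence a bound on $1-\rho$ in terms of the share of noncomplementary rays must involve the dimension.

## 3 Main Results

We begin with the qualitative criterion.

**Proposition 1** *Under (A1), equality (2) holds if and only if every $r\in\mathcal R$ is complementary.*

**Proof.** By (4), $\mathcal T$ is a union of faces of $\mathcal T_{\rm R}$. Each face is generated by $E^\perp$ and the members of $\mathcal R$ that it contains. Therefore

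$$\mathcal T^*=\{v\in E:v^Tr\ge0\ \ \forall r\in\mathcal R\cap\mathcal T\},$$

which proves sufficiency. Suppose that $r\in\mathcal R\setminus\mathcal T$, and take $x$ in the relative interior of $F_r$. Then $x^Tr'>0$ for all other $r'\in\mathcal R$. Hence $x-\tau r\in\mathcal T^*\setminus\mathcal T_{\rm R}^*$ for small $\tau>0$. Q.E.D.

A *trial* consists of drawing $v$ and $w$ independently from $\pi$ conditioned on $\mathcal T_{\rm R}^*$, and solving the linear program

$$\text{minimize } v^Tdz\quad\text{subject to}\quad dz\in\mathcal P,\quad w^Tdz=1.\tag{5}$$

Almost surely $w$ is interior to $\mathcal T_{\rm R}^*$, and then the feasible set of (5) is the polytope with vertices $r/(w^Tr)$, $r\in\mathcal R$. For fixed $w$, two vertices tie only when $v$ lies on a hyperplane. Thus, almost surely, the trial *selects* a unique $r\in\mathcal R$, namely the minimizer of $v^Tr/w^Tr$.

Let $p_r$ be the probability of selecting $r$, and put

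$$p\equiv\sum_{r\in\mathcal R\setminus\mathcal T}p_r.$$

A trial uses only the relaxed program. Complementarity enters when its solution is inspected.

We need three known facts about log-concave probability measures on $\Re^n$. For the first two, see [16, Section 5].

**(F1)** A log-concave density has an upper semicontinuous log-concave version, and this version is bounded by $Ae^{-a\|x\|}$ for some $A,a>0$. We always use this version.

**(F2)** If the covariance matrix is the identity, then for every unit vector $r$ the random variable $x^Tr$ has a density bounded by $1$.

**(F3)** (Klartag [14]; the question was raised in [12].) There are numbers $\psi_n=O(\sqrt{\log n})$ with the following property. If $\nu$ is log-concave with identity covariance and $S$ is a Borel set with $s$-neighborhood $S_s$, then

$$\nu^+(S)\equiv\liminf_{s\downarrow0}\frac{\nu(S_s\setminus S)}{s}\ \ge\ \frac{\min\{\nu(S),1-\nu(S)\}}{\psi_n}.$$

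The next lemma bounds $p_r$ from below by the weighted area of $F_r$.

**Lemma 1** *Let $f$ be the density of $\pi$ conditioned on $\mathcal T_{\rm R}^*$, and let $m_r\equiv\int(w^Tr)f(w)\,dw$. For every $r\in\mathcal R$,*

$$p_r\ \ge\ \frac{m_r}{en}\int_{F_r}f(x)\,dx,$$

*where the last integral is taken with respect to $(n-1)$-dimensional Lebesgue measure.*

**Proof.** Let $W$ be a random vector with density $(w^Tr)f(w)/m_r$. We first show that

$$\mathbb E\log\frac{f(x)}{f(W)}\le n+1\qquad\text{for all } x\in F_r \text{ with } f(x)>0.\tag{6}$$

This is a weighted form of a familiar entropy bound [6]. Denote the expectation by $D$. It is well defined because $f$ is bounded.

For $\lambda\in(0,1)$, substitute $\lambda w+(1-\lambda)x$ for the variable in the integral defining $m_r$. Using $x^Tr=0$, then log-concavity, and then Jensen's inequality, we obtain

$$\begin{aligned}m_r&=\lambda^{n+1}\int(w^Tr)\,f(\lambda w+(1-\lambda)x)\,dw\\ &\ge\lambda^{n+1}m_r\,\mathbb E\left[\left(\frac{f(x)}{f(W)}\right)^{1-\lambda}\right]\ \ge\ \lambda^{n+1}m_r\,e^{(1-\lambda)D}.\end{aligned}$$

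Hence $D\le(n+1)\log(1/\lambda)/(1-\lambda)$. Letting $\lambda\uparrow1$ gives (6).

Now fix $w$ in the interior of $\mathcal T_{\rm R}^*$. For $x$ in the relative interior of $F_r$ and $s\in(0,1)$, let $v=(1-s)w+sx$. Then

$$\frac{v^Tr'}{w^Tr'}=1-s+s\,\frac{x^Tr'}{w^Tr'},\qquad r'\in\mathcal R,$$

so the pair $(v,w)$ selects $r$. The map $(s,x)\mapsto v$ is injective and has Jacobian $s^{n-1}w^Tr$. By log-concavity,

$$\begin{aligned}p_r&\ge\int f(w)\,(w^Tr)\int_{F_r}\int_0^1s^{n-1}f(w)^{1-s}f(x)^s\,ds\,dx\,dw\\ &=\frac{m_r}{n}\int_{F_r\cap\{f>0\}}f(x)\ \mathbb E\left[\left(\frac{f(W)}{f(x)}\right)^{1-U}\right]dx,\end{aligned}$$

where $U$ is independent of $W$ and has density $ns^{n-1}$ on $(0,1)$. Since $\mathbb E(1-U)=1/(n+1)$, Jensen's inequality and (6) show that the last expectation is at least $1/e$. Q.E.D.

We can now prove a quantitative form of Proposition 1. The bound involves neither $|\beta|$ nor any condition number of the constraints.

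**Theorem 1** *Under (A1), for every $\pi$ with a log-concave density on $E$ and $\pi(\mathcal T_{\rm R}^*)>0$,*

$$1-\rho\ \le\ 11\,n\,\psi_n\,p.\tag{7}$$

**Proof.** Write $S\equiv\mathcal T_{\rm R}^*$ and $\bar\rho\equiv\max\{\rho,1/2\}$. We first choose a closed convex set $C$ such that

$$S\subseteq C\subseteq\mathcal T^*\qquad\text{and}\qquad\pi(S)/\pi(C)=\bar\rho.$$

If $\rho\ge1/2$, take $C=\mathcal T^*$. Otherwise fix an interior point $w^0$ of $S$. The sets $\mathcal T^*\cap(S-\tau w^0)$, $\tau\ge0$, increase from $S$ and exhaust $\mathcal T^*$. Their measure is continuous in $\tau$, so one of them will do.

Let $\nu$ be $\pi$ conditioned on $C$. Its density $f_\nu$ is log-concave, vanishes outside $\mathcal T^*$, and equals $\bar\rho f$ on $S$. An invertible change of variables $v\mapsto Mv$, $dz\mapsto M^{-T}dz$ in $E$ changes neither $\rho$ nor $p$. We may therefore assume that $\nu$ has identity covariance. The vectors in $\mathcal R$ are normalized, and Lemma 1 is applied, in these coordinates.

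We claim that

$$\nu^+(S)\le\bar\rho\sum_{r\in\mathcal R\setminus\mathcal T}\int_{F_r}f(x)\,dx.\tag{8}$$

Classify the points of $S_s\setminus S$ by their nearest point in $S$. Those whose nearest point lies in a face of codimension at least two have total measure $O(s^2)$, by (F1). Every other point has the form $x-\tau r$ with $r\in\mathcal R$, $x\in F_r$ and $0<\tau\le s$.

If $r\in\mathcal T$, such a point lies outside $\mathcal T^*$, because $(x-\tau r)^Tr<0$. These facets contribute nothing. For the remaining facets, upper semicontinuity and the reverse Fatou lemma, with the majorant from (F1), give

$$\limsup_{s\downarrow0}\int_{F_r}\frac1s\int_0^sf_\nu(x-\tau r)\,d\tau\,dx\le\int_{F_r}f_\nu(x)\,dx.$$

This proves (8).

Next we bound $m_r$. By (F2), the variable $w^Tr$ has density at most $1$ under $\nu$. After conditioning on $S$, it is nonnegative and has density at most $1/\bar\rho$. Its mean therefore satisfies $m_r\ge\bar\rho/2$.

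Combining this with Lemma 1, (8) and (F3), we find

$$p\ \ge\ \frac{\bar\rho}{2en}\sum_{r\in\mathcal R\setminus\mathcal T}\int_{F_r}f(x)\,dx\ \ge\ \frac{\nu^+(S)}{2en}\ \ge\ \frac{1-\bar\rho}{2en\psi_n}.$$

Since $1-\bar\rho\ge(1-\rho)/2$ and $4e<11$, inequality (7) follows. Q.E.D.

In Example 1 with $\pi=\pi_0$, symmetry gives $p=1/n$, while $1-\rho=1/2$. The factor in (7) is therefore best possible up to $O(\sqrt{\log n})$.

### A test that enumerates no pieces

The following result answers question (I).

**Theorem 2** *Assume (A1), let $\pi$ be as in Theorem 1, and let $\varepsilon,\delta\in(0,1)$. Run $\lceil 11n\psi_n\varepsilon^{-1}\log(1/\delta)\rceil$ independent trials, and reject if some trial selects a noncomplementary ray.*

*(a) If (2) holds, the test never rejects.*

*(b) If $\rho\le1-\varepsilon$, the test rejects with probability at least $1-\delta$.*

*(c) Suppose that the gradients in (3) are rational, with total bit length $L$. Then there is a randomized algorithm with running time $\varepsilon^{-1}\,{\rm poly}(L,\log(1/\varepsilon))$, sampling included, that always accepts if $\rho_0=1$ and rejects with probability at least $2/3$ if $\rho_0\le1-\varepsilon$.*

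**Proof.** Part (a) follows from Proposition 1. In case (b), Theorem 1 gives $p\ge p_0\equiv\varepsilon/(11n\psi_n)$. The probability that $k$ trials all select complementary rays is then at most $e^{-kp_0}$.

For (c), note that the selected ray does not change when $v$ and $w$ are multiplied by positive scalars. We may thus draw them uniformly from

$$Q\equiv\{v\in\mathcal T_{\rm R}^*:\|v\|\le1\}.$$

Membership in $Q$ is decided by linear programming and a norm evaluation. The vector $\sum_{j\in\beta}(\nabla G_j+\nabla H_j)-\sum_{i\in\mathcal I}\nabla g_i$ has a positive inner product with every $r\in\mathcal R$, and the extreme rays have integer generators of polynomial length. Consequently there is a number $b={\rm poly}(L)$ such that

- $Q$ contains a known ball in $E$ of radius $2^{-b}$;
- $|\mathcal R|\le2^b$;
- each $r\in\mathcal R$ is at distance at least $2^{-b}$ from the line spanned by any other member of $\mathcal R$.

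For a convex body given by a membership test, an inner ball and an outer ball, random walk samplers [5, 15] produce a point that, with probability at least $1-\zeta$, lies within distance $\zeta$ of a uniformly distributed point. For $Q$ this takes time ${\rm poly}(L,\log(1/\zeta))$.

It remains to choose $\zeta$. The $\kappa$-neighborhood of a hyperplane has probability at most $\kappa2^{O(nb)}$ in $Q$. Hence, outside an event of probability $\kappa2^{O(nb)}$, exact samples satisfy $w^Tr\ge\kappa$ for all $r$, and the ratios $v^Tr/w^Tr$ differ pairwise by at least $\kappa2^{-b}$. Errors of size $\zeta\le\kappa/2$ change each ratio by at most $4\zeta/\kappa^2$. They do not change the selected ray if $\zeta<\kappa^32^{-b}/8$.

We can therefore choose $\log(1/\zeta)={\rm poly}(L)+O(\log(1/\varepsilon))$ so that, when $\rho_0\le1-\varepsilon$, an inexact trial rejects with probability at least $p_0/2$. Then $O(1/p_0)$ trials suffice. An inexact trial rejects only if it finds a noncomplementary vertex of the feasible set of (5). For any $w$, such a vertex spans an extreme ray of $\mathcal P$, so a rejection is always correct. Q.E.D.

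**Remark.** The proofs apply with $\mathcal T_{\rm R}$ replaced by any explicitly given polyhedral cone between $\mathcal T$ and $\mathcal T_{\rm R}$. One such cone is the cone $\mathcal K_{\rm C}$ of [18], obtained by turning the $G$- and $H$-inequalities that are tight on all of $\mathcal T$ into equations. Once those inequalities are known, the conclusion $\mathcal T^*=\mathcal K_{\rm C}^*$ of [18, Theorem 4] can be tested in the same way. In either case, acceptance is a statistical statement about most gradients. It does not decide B-stationarity for a particular objective.

### A lower bound with one complementarity pair

We turn to question (II). The *MPEC-MFCQ* requires that the gradients of $h$, $G_{\alpha\cup\beta}$ and $H_{\gamma\cup\beta}$ be linearly independent, and that some $dz$ orthogonal to all of them satisfy $\nabla g_i^Tdz<0$ for every $i\in\mathcal I$.

Call a constraint system *elementary* if its functions are linear with rational coefficients, it has exactly one complementarity pair, and it satisfies the MPEC-MFCQ at $z^*=0$. For such a system, B-stationarity for a given objective is decided by two linear programs.

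The randomized form of the strong exponential time hypothesis [11] implies the following statement. For no $c<1$ can a bounded-error randomized algorithm decide the satisfiability of formulas $\Phi$ in conjunctive normal form (CNF) with $k$ variables in time $2^{ck}\,{\rm poly}(|\Phi|)$.

**Theorem 3** *From a CNF formula $\Phi$ with $k$ variables one can construct, in polynomial time, an elementary system and a number $\varepsilon\ge2^{-k}/{\rm poly}(|\Phi|)$ such that*

$$\rho_0=1\ \text{ if $\Phi$ is unsatisfiable},\qquad \rho_0\le1-\varepsilon\ \text{ if $\Phi$ is satisfiable}.$$

*Consequently:*

*(a) under the randomized strong exponential time hypothesis, for no $c<1$ can a bounded-error randomized algorithm distinguish $\rho_0=1$ from $\rho_0\le1-\varepsilon$ for elementary systems of bit length $L$ in time $\varepsilon^{-c}\,{\rm poly}(L)$;*

*(b) deciding (2) is coNP-complete for elementary systems with coefficients in $\{0,\pm1\}$.*

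The construction has two parts. A digraph makes noncomplementary extreme rays possible only when $\Phi$ is satisfiable. A lifting to a cube of dimension $k$ then ensures that a satisfying assignment causes a loss of solid angle of order $2^{-k}$, up to a polynomial factor, although the digraph may be much larger than $k$.

Let $\Phi$ have variables $X_1,\dots,X_k$ and nonempty clauses $1,\dots,J$. We may assume that no clause contains a variable twice. Two occurrences of literals *clash* if one is the negation of the other.

The digraph has nodes $0,1,\dots,J$. For each clashing pair $\{o,o'\}$ it has two further nodes $[o,o']$ and $[o',o]$, which form a *junction*. Its arcs are as follows.

- Each occurrence $o$ in clause $j$ has a *route*, which is a directed path from $j-1$ to $j$ through all junctions involving $o$, in any fixed order. The route reaches such a junction by an *entering arc* with head $[o,o']$, and continues by an *inner arc* from $[o,o']$ to $[o',o]$. Distinct routes use distinct arcs, and parallel arcs are allowed.
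- A return arc $a$ leads from $J$ to $0$.
- Three loops $e_0,e_1,e_2$ are attached to node $0$.

Every arc carries a set of literals as *labels*. The arcs on the route of $o$ carry the literal $o$ and the negations of the literals that precede $o$ in its clause. The arc $a$ has no label. Each loop carries both $X_1$ and $\neg X_1$.

Let $q$ be the number of arcs. For $y\in\Re^q$, let $\omega(y)$ be the sum of $y$ over the entering arcs minus its sum over the inner arcs. Define

$$G\equiv y_a+\omega(y)+y_{e_1}-y_{e_0},\qquad H\equiv y_a-\omega(y)+y_{e_2}-y_{e_0}.\tag{9}$$

Both functions have coefficients in $\{0,\pm1\}$. By a *cycle* we mean a simple directed cycle, possibly a loop. We write $\chi_C$ for the incidence vector of a cycle $C$.

**Lemma 2** *(i) If some cycle $C$ has $G(\chi_C)>0$ and $H(\chi_C)>0$, then $\Phi$ is satisfiable.*

*(ii) If an assignment $\sigma$ satisfies $\Phi$, then the arcs all of whose labels are true under $\sigma$ form a cycle $C_\sigma$, and $G(\chi_{C_\sigma})=H(\chi_{C_\sigma})=1$.*

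**Proof.** (i) On the three loops, $(G,H)$ takes the values $(-1,-1)$, $(1,0)$ and $(0,1)$. So $C$ is not a loop. Adding the two inequalities shows that $a\in C$. Then $|\omega(\chi_C)|<1$, and hence $\omega(\chi_C)=0$.

Since $C$ is simple and contains $a$, it does not contain both inner arcs of any junction. Every inner arc of $C$ is therefore preceded by the entering arc of its own route and followed by the next arc of that route. Because $\omega(\chi_C)=0$, this accounts for all entering arcs of $C$. Thus $C$ never changes route at a junction.

It follows that $C$ consists of $a$ and one route for each clause. The corresponding occurrences do not clash, since $C$ is simple. They can all be made true.

(ii) The arcs in question are $a$ and, for each clause, the route of its first true literal. True literals do not clash, so these routes share no junction. Together with $a$ they form a cycle, on which $\omega$ vanishes. Q.E.D.

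**Proof of Theorem 3.** For a literal $\ell$, let $y(\ell)$ be the sum of $y$ over the arcs labelled $\ell$. In the variables $(t,x,y)\in\Re\times\Re^k\times\Re^q$, consider the side constraints

$$\begin{gathered}y\ge0,\qquad y\text{ is conserved at every node other than }0,\qquad t=\textstyle\sum_e y_e,\\ -t+y(X_i)\ \le\ x_i\ \le\ t-y(\neg X_i),\qquad i=1,\dots,k,\end{gathered}\tag{10}$$

together with $0\le G\perp H\ge0$, where $G$ and $H$ are given by (9). Conservation at node $0$ follows from the other equations, so $y$ is a circulation. The cone (10) is pointed, and $t>0$ on its nonzero elements. In particular, $E$ is the whole space.

Put

$$\eta\equiv\frac1{16k^2q(q+1)},\qquad \xi\equiv\frac{\eta}{4q},\qquad\varepsilon\equiv\frac{2^{-k}\eta}{40000}.$$

We take $z=(t,\,x/k,\,\xi y)$ as the variable of the MPEC. This scaling affects solid angles, but it affects neither (2) nor the MPEC-MFCQ.

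*The system is elementary.* Consider a linear dependence among the gradients of the equations, $G$ and $H$. Only the equation for $t$ involves $t$, so its coefficient is zero. Of the remaining functions, only $G$ involves $y_{e_1}$ and only $H$ involves $y_{e_2}$. Their coefficients vanish as well. The conservation equations are independent because the digraph is connected.

The digraph is in fact strongly connected, so it has a strictly positive circulation. By taking $y_{e_0}$ large, we can choose $y_{e_1},y_{e_2}>0$ so that $G=H=0$. Since $a$ is unlabelled, $y(\ell)<t$ for every literal $\ell$. Thus $x=0$ makes all inequalities in (10) strict.

*The unsatisfiable case.* Suppose that (2) fails. By Proposition 1, $\mathcal T_{\rm R}$ has an extreme ray $(t,x,y)$ with $G>0$ and $H>0$. These two constraints are inactive, so the ray is also extreme in the cone (10).

The lower and upper bounds on $x_i$ in (10) are linear functions of $y$. On nonnegative circulations the first is nonpositive and the second is nonnegative. Write each $x_i$ as a convex combination of its two bounds, and keep the weights fixed. This defines a linear map from the nonnegative circulations into the cone (10) that sends $y$ to $(t,x,y)$.

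A decomposition of $y$ into cycles therefore lifts to a decomposition of $(t,x,y)$. By extremality, $y$ is a positive multiple of the incidence vector of one cycle. Lemma 2(i) shows that $\Phi$ is satisfiable. Hence $\rho_0=1$ whenever $\Phi$ is unsatisfiable.

*The satisfiable case.* Let $\sigma\in\{\pm1\}^k$ satisfy $\Phi$, with $+1$ standing for true. We first show that every complementary vector with $t=1$ is separated from $\sigma$:

$$\sum_{i=1}^k(1-\sigma_ix_i)\ \ge\ \frac1{q(q+1)}.\tag{11}$$

By (10), the $i$-th term is at least the flow on the arcs that carry the false literal of $X_i$. In particular it is nonnegative. The sum is therefore at least the total flow $\Delta$ on the arcs outside $C_\sigma$.

Write $y=\lambda\chi_{C_\sigma}+y'$, where $\lambda\ge0$ and $y'$ is a nonnegative combination of other cycles. Each of these has at most $q$ arcs, at least one of them outside $C_\sigma$. Hence $\|y'\|_1\le q\Delta$. By complementarity and Lemma 2(ii),

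$$0=\min\{G,H\}\ge\lambda-\|y'\|_1.$$

Thus $1\le q\lambda+\|y'\|_1\le(q+1)\|y'\|_1\le q(q+1)\Delta$, which proves (11).

Now let $v=(v_0,v',v'')\in\Re\times\Re^k\times\Re^q$ be a standard Gaussian vector, and put $\bar v\equiv\|v'\|_1/k$. Consider the event

$$\begin{gathered}\operatorname{sign}v'=-\sigma,\qquad \min_i|v_i'|\ge\frac1{4k},\qquad \bar v\le4,\qquad\|v''\|_1\le4q,\\ \bar v-3\eta\le v_0\le\bar v-2\eta.\end{gathered}\tag{12}$$

On this event, every $z\in\mathcal T_{\rm R}$ with $t=1$ satisfies

$$v^Tz=(v_0-\bar v)+\frac1k\sum_{i=1}^k|v_i'|\,(1-\sigma_ix_i)+\xi\,(v'')^Ty,$$

and the last term has absolute value at most $\eta$.

If $z$ is complementary, the middle term is at least $4\eta$ by (11). Then $v^Tz\ge-3\eta+4\eta-\eta=0$, so $v\in\mathcal T^*$. On the other hand, the vector with $t=1$, $x=\sigma$ and $y=\chi_{C_\sigma}/|C_\sigma|$ lies in $\mathcal T_{\rm R}$. Its middle term is zero, so $v^Tz\le-2\eta+\eta<0$. Therefore (12) implies $v\in\mathcal T^*\setminus\mathcal T_{\rm R}^*$.

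We estimate the probability of (12). The sign condition has probability $2^{-k}$ and is independent of the other conditions. The second condition fails with probability at most $1/4$, since the normal density is below $1/2$. The third and fourth each fail with probability at most $1/4$, by Markov's inequality. Given these conditions, the last one confines $v_0$ to an interval of length $\eta$ in $[-4,4]$, where the normal density exceeds $10^{-4}$. Consequently,

$$1-\rho_0\ \ge\ \pi_0(\mathcal T^*\setminus\mathcal T_{\rm R}^*)\ \ge\ 2^{-k}\cdot\tfrac14\cdot10^{-4}\,\eta\ =\ \varepsilon.$$

*The consequences.* An algorithm as in (a) would decide satisfiability in time $2^{ck}\,{\rm poly}(|\Phi|)$. For (b), the unscaled system has coefficients in $\{0,\pm1\}$, and it satisfies (2) exactly when $\Phi$ is unsatisfiable. The problem lies in coNP by Proposition 1, since an extreme ray has a generator of polynomial length whose extremality can be checked by a rank computation. Q.E.D.

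Together, Theorems 2(c) and 3(a) show that, under the stated hypothesis, the optimal exponent of $1/\varepsilon$ is one. It is the same for a single degenerate pair as for arbitrarily many.

By Theorem 3(b), unless NP = coNP, every sufficient condition for (2) that has polynomially verifiable certificates misses some elementary system satisfying (2). This limits all further weakenings of (A2) and (A3). The cone $\mathcal K_{\rm C}$ does not help on these examples. The loops $e_1$ and $e_2$ give complementary vectors with $G>0$ and $H>0$, respectively, so $\mathcal K_{\rm C}=\mathcal T_{\rm R}$.

### Estimating the missed fraction

The test of Theorem 2 may reject a system for which $\rho$ is very close to one. Our last result shows that, when the number of pairs is unrestricted, this cannot be avoided in polynomial time unless NP $\subseteq$ BPP. It answers question (III).

**Theorem 4** *Given a rational linear constraint system with $z^*=0$, and a positive integer $d$ in unary, it is NP-hard to distinguish $\rho_0\ge1-2^{-d}$ from $\rho_0\le2^{-d}$.*

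**Proof.** Let $\Phi$ have $k$ variables and three literals in each clause. In the variables $(t,x)\in\Re\times\Re^k$, impose

$$0\le t+x_i\perp t-x_i\ge0,\qquad i=1,\dots,k.$$

Associate $t+x_i$ with $X_i$ and $t-x_i$ with $\neg X_i$. For each clause, require that the three associated expressions sum to at least $2t$. Then $\mathcal T\ne\{0\}$ if and only if $\Phi$ is satisfiable. Take $z=(t,\xi x)$ as the variable, where $\xi\equiv2^{-d}/(dk)$.

Since $(1,0)\in\mathcal T_{\rm R}$, the dual $\mathcal T_{\rm R}^*$ lies in a half-space. Since $|x_i|\le t$ on $\mathcal T_{\rm R}$, this dual contains every $(v_0,v')$ with $v_0\ge\xi\|v'\|_1$. Hence

$$\tfrac12(1-\xi k)\ \le\ \pi_0(\mathcal T_{\rm R}^*)\ \le\ \tfrac12.$$

If $\Phi$ is unsatisfiable, then $\mathcal T^*$ is the whole space and $\rho_0\le1/2$. If $\Phi$ is satisfiable, then $\mathcal T^*$ lies in a half-space and $\rho_0\ge1-\xi k$.

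Finally, take $d$ copies of the system in disjoint sets of variables. The cones and their duals become Cartesian products, so $\rho_0$ is raised to the power $d$. It is at most $2^{-d}$ in the first case and at least $1-d\xi k=1-2^{-d}$ in the second. Q.E.D.
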